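# The Price of Scale-free Adversarial Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much regret is lost in a Markov Decision Process (MDP) when the scale of the losses is unknown. Chen and Zhang (2024) showed that the loss is a constant factor in multi-armed bandits, and gave the first scale-free algorithm for adversarial MDPs. We show that in MDPs the loss can be polynomial. For every known transition kernel, the scale-free minimax regret equals, up to universal constants, the known-scale minimax regret plus an explicit covering cost. This cost can multiply the regret by $\sqrt S$, where $S$ is the number of states. For unknown transitions, we construct a class of two-action MDPs whose regret is $\tilde O(\sqrt T)$ if either the scale or the kernel is known, and $\tilde\Theta(T^{2/3})$ if neither is. A black-box reduction shows that this increase of the exponent is the largest possible.

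**Keywords:** MDP, scale-free learning, minimax regret, lower bounds, policy cover.

## 1 Introduction

In adversarial reinforcement learning, an agent runs $T$ episodes in an MDP whose losses may change arbitrarily, and observes only the losses on its own trajectories. Most algorithms are tuned to a known bound on these losses. A *scale-free* algorithm receives no such bound, yet its regret must be proportional to the true scale.

Chen and Zhang (2024) showed that scale-free algorithms attain the minimax rate in multi-armed bandits. For MDPs with $S$ states, $A$ actions and $H$ layers, they obtained regret $\tilde O(\sum_h\ell_{\infty,h}S^{3/2}\sqrt{AT})$, where $\ell_{\infty,h}$ is the scale of layer $h$. This is $\sqrt S$ times the guarantee of the bounded-loss algorithm they build on. They removed the extra factor for large $T$ when all states are reachable, and left the general gap open. They also singled out hardly accessible states as the main obstacle.

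These results suggest that any bounded-loss guarantee can be made scale-free at little cost. We prove that this is false, and that hardly accessible states are the reason. Suppose a costly action leads, with small probability $\epsilon$, to a large region of the MDP. If the scale is known, the region matters little, because its contribution is multiplied by $\epsilon$. If the scale is unknown, the region may hide an enormous reward. Its contribution is still multiplied by $\epsilon$, but finding it takes $1/\epsilon$ times longer, and the two effects cancel.

| MDP | Transitions | Known scale | Unknown scale | Result |
|---|---|---|---|---|
| Any finite kernel | Known | $B$ | $\Theta(B+\Gamma)$ | Theorem 2 |
| Tree, $H=O(\log S)$ | Known | $O(H\sqrt{AT})$ | $\Omega(\sqrt{SAT})$ | Corollary 7 |
| One countable MDP, $H=2$ | Known | $\Theta(\sqrt T\log T)$ | $\Theta(T^{2/3})$ | Corollary 8 |
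| Locks | Known | $\tilde O(\sqrt T)$ | $\tilde O(\sqrt T)$ | Theorem 9 |
| Locks | Unknown | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{2/3})$ | Theorem 9 |
| Any class | Unknown | If $O(T^\alpha)$ | Then $O(T^{1/(2-\alpha)})$ | Theorem 10 |

*Table 1: Minimax regret per unit of scale. $\Gamma$ is the covering cost of Definition 1.*

Table 1 lists the results. Our contributions are as follows.

1. We characterize the scale-free minimax regret of **every known kernel** as $\Theta(B+\Gamma)$, with universal constants. We also determine the known-scale regret $B$ of every kernel up to a factor $O(H)$.
2. We deduce **polynomial separations** between the two regrets. To our knowledge, none was previously known for tabular MDPs.
3. We show that an unknown scale and unknown transitions can be **nearly free separately and polynomially costly together**, and we prove a matching upper bound on the exponent.

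## 2 Related Works

**Scale-free learning:** With full information, an unknown scale costs only a constant factor (Orabona and Pál, 2018). Scale-free bandit algorithms were given by Putta and Agrawal (2022), Hadiji and Stoltz (2023), and Chen and Zhang (2024). Our reduction uses the clipping threshold of Chen and Zhang, and their idea of charging the clipping error to the time needed to observe a large loss. The telescoping bound on observed clipping errors follows Cutkosky (2019).

**The cost of adaptation:** The closest lower bound is that of Hadiji and Stoltz (2023). They hide a rare, large reward in a suboptimal arm, and conclude that a scale-free $\sqrt T$ guarantee rules out logarithmic distribution-dependent regret. They also show that this obstacle disappears when the rewards have a known upper bound. We use the same perturbation in Theorem 2. In their setting the minimax rate is unaffected, whereas in ours it changes. Genalti and Metelli (2026) prove a related trade-off for heavy-tailed bandits with an unknown moment bound. Our scale is the largest absolute loss, rather than a moment.

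**Adversarial MDPs and coverage:** With known scale, the worst-case regret over all kernels is $\tilde\Theta(\sqrt{HSAT})$ for known transitions (Zimin and Neu, 2013). For unknown transitions, the $\tilde O(HS\sqrt{AT})$ bound of Jin et al. (2020a) was recently improved to a leading term $\tilde O(H\sqrt{SAT})$ (Li and Tsuchiya, 2026; Zhang, 2026). These rates do not distinguish individual kernels. Policy covers are standard in reward-free exploration (Jin et al., 2020b). Our covering cost also requires the cover to stay close to a prescribed policy.

## 3 Adversarial MDPs with Known Transitions

The states are divided into layers $S_1=\{s_1\},S_2,\dots,S_H$, and the kernel $P$ moves from each layer to the next. State $s$ has $A_s\ge2$ actions, and we write $A$ when these numbers agree. The set $X$ of state-action pairs is finite, except in Corollary 8. A trajectory $\tau\subseteq X$ contains one pair from each layer.

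A *mixture* is a distribution over deterministic Markov policies. Every stochastic Markov policy is equivalent to a mixture. For a mixture $\mu$, a pair $x$ and a set $U\subseteq X$, let
$$q^\mu(x)=\mathbb P^\mu(x\in\tau),\quad q^\mu(U)=\sum_{x\in U}q^\mu(x),\quad p^\mu(U)=\mathbb P^\mu(\tau\cap U\ne\emptyset),\quad v(U)=\max_\pi q^\pi(U).$$
Both $q^\mu$ and $p^\mu$ are linear in $\mu$, and $p^\mu(U)\le q^\mu(U)\le Hp^\mu(U)$.

In episode $t$, the learner chooses a mixture. At the same time, an adversary who knows $P$ and all earlier episodes chooses $\ell_t\in\mathbb R^X$. Both may randomize. A policy $\pi_t$ is drawn from the mixture, and the learner observes its trajectory $\tau_t$ and the values of $\ell_t$ on $\tau_t$. The regret is
$$\mathcal R(T)=\max_\pi\ \mathbb E\sum_{t=1}^T\langle q^{\pi_t}-q^\pi,\ell_t\rangle .$$
An adversary is *$L$-bounded* if $\|\ell_t\|_\infty\le L$ always holds. For a class $\mathcal P$ of kernels, the known-scale and scale-free minimax regrets are
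$$B(\mathcal P,T)=\inf_{\text{learner}}\ \sup_{P\in\mathcal P}\ \sup_{1\text{-bounded}}\mathcal R(T),\qquad F(\mathcal P,T)=\inf_{\text{learner}}\ \sup_{P\in\mathcal P,\ L>0}\ \sup_{L\text{-bounded}}\frac{\mathcal R(T)}L .$$
The learner knows $\mathcal P$ and $T$. In this section $\mathcal P=\{P\}$, and we drop arguments when they are clear.

We always have
$$H/2\le B\le F.\tag{1}$$
For the first inequality, average over adversaries that use independent uniform signs as $\ell_1$ and zero losses afterwards. The learner's expected loss is $0$. The policy that picks a smallest loss at each state has expected loss at most $-H/2$.

Lower bounds on $F$ also limit high-probability guarantees, since regret at most $LR$ with probability $1-1/T$ implies $F\le R+2H$. Measuring the scale by $\sum_h\ell_{\infty,h}$ changes our bounds by at most a factor $H$.

### 3.1 Minimax Scale-free Regret

A scale-free learner must keep checking every set that might hide a large reward. It must also stay close to whichever policy the visible losses favor. The following quantity measures the conflict between these demands.

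**Definition 1.** A mixture $\mu$ is an *$r$-cover* if
$$v(U)\le r\big(p^\mu(U)+1/T\big)\qquad\text{for all }U\subseteq X.$$
The *covering cost* $\Gamma(P,T)$ is the least $r$ such that, for every mixture $\nu$, some $r$-cover $\mu$ satisfies $\|q^\mu-q^\nu\|_1\le r/T$.

Every mixture is an $HT$-cover, so $\Gamma\le HT$. The least $r$ exists by compactness.

**Theorem 2.** For every kernel $P$ and every $T\ge1$,
$$\tfrac19(B+\Gamma)\le F\le10(B+\Gamma).$$
Moreover, $F\ge\Gamma/8$.

**Remark 3.** The covering cost depends only on the kernel and on $T$. The lower bound in terms of $\Gamma$ uses only nonpositive losses that are i.i.d. across episodes. The obstacle is therefore already present with stochastic rewards.

**Proof of the lower bound.** Consider a learner with $\mathcal R(T)\le LR$ against every $L$-bounded adversary, for all $L$. Fix $c\in[-1,1]^X$ and run the learner on the constant loss $c-\mathbf 1$. Let $\mu_c$ be the law of $\pi_t$ at a uniformly random episode $t$. The loss is $2$-bounded and all occupancy measures have total mass $H$, so
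$$\langle q^{\mu_c}-q^\nu,c\rangle\le2R/T\qquad\text{for every mixture }\nu.\tag{2}$$

We claim that $\mu_c$ is an $r$-cover for $r=4R+2H$. Fix $U$, and put $p=p^{\mu_c}(U)$ and $\theta=1/(2Tp+1)$. Let $Z_1,\dots,Z_T$ be independent Bernoulli$(\theta)$ variables. Consider a second run, with policies $\pi'_t$, on the losses
$$c-\mathbf 1-LZ_t\mathbf 1_U .$$
Let $\kappa$ be the first episode in which $Z_t=1$ and the trajectory meets $U$. Couple the runs so that their policies and trajectories agree up to and including episode $\kappa$. The first run is independent of the $Z_t$, so $\mathbb P(\kappa\le T)\le\theta Tp\le1/2$.

Compare the second run with a policy attaining $v(U)$. The variable $Z_t$ is independent of $\pi_t'$, and $v(U)-q^{\pi'_t}(U)\ge0$ in every episode. Hence
$$\begin{aligned}
(L+2)R&\ge-2HT+L\theta\,\mathbb E\sum_{t\le T}\big(v(U)-q^{\pi'_t}(U)\big)\\
&\ge-2HT+L\theta\,\mathbb E\sum_{t\le\kappa\wedge T}\big(v(U)-q^{\pi_t}(U)\big)\\
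&\ge-2HT+L\theta T\big(v(U)/2-Hp\big).
\end{aligned}$$
Divide by $L$ and let $L\to\infty$. This gives $v(U)\le(2R+H)(2p+1/T)$, which proves the claim.

The $r$-covers thus form a nonempty compact convex set $\mathcal C_r$. By the minimax theorem and (2), every $\nu$ satisfies
$$\min_{\mu\in\mathcal C_r}\|q^\mu-q^\nu\|_1=\max_{c\in[-1,1]^X}\min_{\mu\in\mathcal C_r}\langle q^\mu-q^\nu,c\rangle\le\frac{2R}T\le\frac rT.$$
Letting $R\downarrow F$ and using (1), we get $\Gamma\le4F+2H\le8F$. Since $B\le F$, it follows that $B+\Gamma\le9F$. ∎

The upper bound uses Algorithm 1, which also applies to unknown kernels. We assume that a base learner's proposed mixture is a function of its own past policies, trajectories and observed losses. This loses no generality: replace the proposal by the conditional law of the next policy given that history.

> **Algorithm 1: Clip and probe**
>
> **Input:** a base learner $\mathcal A$, a probability $\beta\in[0,1/2]$, and a probing rule. Set $C_1=0$.
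>
> For $t=1,\dots,T$:
> 1. Obtain a mixture $\nu_t$ from the current copy of $\mathcal A$, and a mixture $\rho_t$ from the probing rule.
> 2. With probability $\beta$, *probe*: play $\rho_t$ and report nothing to $\mathcal A$.
> 3. Otherwise play $\nu_t$, and report the episode to $\mathcal A$ with losses $\ell_t^c/C_t$. Here $\ell^c_t$ is $\ell_t$ clipped to $[-C_t,C_t]$, and $0/0=0$.
> 4. Let $M_t=\max_{x\in\tau_t}|\ell_t(x)|$. If $M_t>C_t$, set $C_{t+1}=2M_t$ and start a new copy of $\mathcal A$. Otherwise set $C_{t+1}=C_t$.

Fix a comparator $\pi$. For $z\ge0$, let $U_{t,z}=\{x:\ell_t(x)<-z\}$, and let $\kappa_z$ be the first $t$ for which $\tau_t$ meets $U_{t,z}$. Define
$$D_z=\mathbb E\sum_{t\le\kappa_z\wedge T}q^\pi(U_{t,z}).$$

**Lemma 4.** Suppose that, on $P$, the learner $\mathcal A$ has $T$-episode regret at most $b$ against all $1$-bounded adversaries. Against any $L$-bounded adversary, Algorithm 1 satisfies
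$$\mathbb E\sum_t\langle q^{\pi_t}-q^\pi,\ell_t\rangle\le L\Big(8b+H+\beta\,\mathbb E\sum_t\|q^{\rho_t}-q^{\nu_t}\|_1\Big)+\int_0^LD_z\,dz.$$

**Proof.** The left side is the expectation of
$$\underbrace{\sum_t\langle q^{\nu_t}-q^\pi,\ell^c_t\rangle}_{①}+\underbrace{\beta\sum_t\langle q^{\rho_t}-q^{\nu_t},\ell^c_t\rangle}_{②}+\underbrace{\sum_t\sum_{x\in\tau_t}(\ell_t-\ell^c_t)(x)}_{③}+\underbrace{\sum_t\langle q^\pi,\ell^c_t-\ell_t\rangle}_{④}.$$

**Bounding ①:** The probing coin is independent of $(\nu_t,\ell^c_t)$. So $\mathbb E[①]$ is $1/(1-\beta)$ times the expected sum over non-probing episodes.

Condition on the history at the start of a copy of $\mathcal A$, and let $C$ be its threshold. To this copy, the rest of the system is a $1$-bounded adaptive adversary, which we extend by zero losses once the copy stops. Its episodes therefore contribute at most $Cb$ in expectation. Successive thresholds at least double and never exceed $2L$, so they sum to at most $4L$. Thus $\mathbb E[①]\le8Lb$.

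**Bounding ②:** Use $\|\ell_t^c\|_\infty\le L$.

**Bounding ③:** Episode $t$ contributes at most $H(M_t-C_t)_+$. Since $C_t\ge\max_{i<t}M_i$, these terms sum to at most $HL$.

**Bounding ④:** For every $x$,
$$\ell^c_t(x)-\ell_t(x)\le\int_0^L\mathbf 1\{C_t\le z\}\,\mathbf 1\{x\in U_{t,z}\}\,dz.$$
Also $C_t>z$ whenever $t>\kappa_z$. Hence $\mathbb E[④]\le\int_0^LD_z\,dz$. ∎

**Proof of the upper bound in Theorem 2.** Take $\beta=1/2$, and let $\rho_t$ be a $\Gamma$-cover with $\|q^{\rho_t}-q^{\nu_t}\|_1\le\Gamma/T$. On the event $\{\kappa_z\ge t\}$, the conditional probability of $\kappa_z=t$ is at least $p^{\rho_t}(U_{t,z})/2$. Therefore
$$\mathbb E\sum_{t\le\kappa_z\wedge T}p^{\rho_t}(U_{t,z})\le2,$$
and the cover property gives $D_z\le3\Gamma$. Lemma 4 with $b\downarrow B$ yields $F\le8B+H+\frac72\Gamma$. By (1), this is at most $10(B+\Gamma)$. ∎

### 3.2 Separation from the Known-scale Regret

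To apply Theorem 2 we need estimates of $B$ and $\Gamma$. The proofs for this subsection are in Appendix A. Let $f(z)=\sqrt{1+z}-1$, which is $\Theta(\min\{z,\sqrt z\})$, and define
$$\Phi(P,T)=\max_\mu\sum_{x\in X}f\big(Tq^\mu(x)\big).$$

**Theorem 5.** For every kernel and every $T\ge1$, we have $\Phi/(640H)\le B\le14\Phi$.

Since $f(z)\le\sqrt z$, the Cauchy–Schwarz inequality shows that
$$K\text{ pairs of total occupancy at most }\epsilon\text{ contribute at most }\sqrt{\epsilon KT}\text{ to }\Phi.\tag{3}$$
By part (b) of the next lemma, the same pairs can force $\Gamma=\Omega(\sqrt{KT})$, without the factor $\epsilon$.

**Lemma 6.**

(a) If a mixture $\rho$ satisfies $v(U)\le Gp^\rho(U)+\eta$ for all $U$, then $\Gamma\le\max\{\sqrt{2HGT},\eta T\}$.

(b) Let *skip* be an action at $s_1$. Suppose that pairs $x_1,\dots,x_K$ satisfy $v(\{x_k\})=\epsilon>0$ for all $k$, and $\sum_kq^\mu(x_k)\le\epsilon\,(1-q^\mu(s_1,\mathrm{skip}))$ for all $\mu$. Then $\Gamma\ge\frac12\min\{\sqrt{KT},\epsilon T\}$.

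**Corollary 7.** For all $A\ge2$ and $H\ge3$, there is a kernel with $A^{H-2}\le S\le4A^{H-2}$ states, all reachable, such that for every $T\ge S^3A$,
$$B\le14(H+4)\sqrt{AT}\qquad\text{and}\qquad F\ge\tfrac1{32}\sqrt{SAT}.$$
Conversely, every kernel with $A$ actions per state satisfies $F=O(\sqrt{HS})\cdot B$.

So an unknown scale can cost a factor $\Theta(\sqrt S)$ with three layers, and $\tilde\Theta(\sqrt S)$ with two actions. This factor persists as $T\to\infty$. With countably many states, the rate in $T$ changes on a single MDP.

**Corollary 8.** For every $\alpha\in[1/2,1)$, there is a fixed two-layer MDP, with countably many states and finite action sets, such that for $T\ge2$,
$$B=\begin{cases}\Theta(\sqrt T\log T),&\alpha=1/2,\\ \Theta(T^\alpha),&\alpha>1/2,\end{cases}\qquad\qquad F=\Theta\big(T^{1/(2-\alpha)}\big).$$
The constants depend only on $\alpha$.

## 4 Adversarial MDPs with Unknown Transitions

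When the kernel is unknown, a cover must be learned before it can be used. We show that learning it can dominate the regret, even when every kernel in the class has a small covering cost.

The construction is a combination lock (see Kakade, 2003), made wide and placed behind a rarely open entrance. Given $T\ge8$, let
$$m=\lfloor T^{1/3}\rfloor,\qquad d=\lceil\log_{4/3}(4m)\rceil,\qquad H=d+2.$$
Every state has two actions.

- Each layer $h\ge2$ contains a *sink*. Both actions of a sink lead to the next sink.
- For $i=1,\dots,d$, layer $i+1$ also contains $m$ *lock states*, which form level $i$. Layer $H$ also contains a *goal*.
- At $s_1$, action *skip* leads to the sink. Action *enter* leads to a uniformly random state of level $1$ with probability $1/m$, and to the sink otherwise.
- Each lock state $s$ has a key $\sigma(s)\in\{0,1\}$. Playing the key leads to a uniformly random state of the next level, or to the goal from level $d$. The other action leads to the sink.

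Let $\mathcal L$ be the class of these kernels as $\sigma$ varies. It has $H=O(\log T)$ and $S=md+H+1=\Theta(T^{1/3}\log T)$.

**Theorem 9.** The class $\mathcal L$ satisfies the following.

1. *Known scale, unknown kernel:* $B(\mathcal L,n)=O(H^{3/2}\sqrt n)$ for all $n$.
2. *Unknown scale, known kernel:* $F(P,n)=O(H^{3/2}\sqrt n)$ for all $P\in\mathcal L$ and all $n$.
3. *Both unknown:* $T^{2/3}/64\le F(\mathcal L,T)=O(H^{3/2}T^{2/3})$.

The upper bound in part 3 follows from part 1 and a general reduction.

**Theorem 10.** For every class $\mathcal P$ and every integer $1\le n\le T/2$,
$$F(\mathcal P,T)\le8B(\mathcal P,T)+H+2Hn+\frac Tn\big(2B(\mathcal P,n)+H\big).$$
In particular, if $\alpha\in[1/2,1)$ and $B(\mathcal P,n)\le c_0n^\alpha$ for all $n\le T$, then $F(\mathcal P,T)=O(c_0T^{1/(2-\alpha)})$.

Corollary 8 and its finite truncations show that this exponent is optimal for every $\alpha$.

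**Remark 11.** Losses and rewards are equivalent when the scale is known, but not when it is unknown. If all losses are nonnegative, then $D_z=0$. Lemma 4 with $\beta=0$ then gives scale-free minimax regret at most $10B$ for every class. On $\mathcal L$, nonnegative losses of unknown scale therefore cost $\tilde O(\sqrt T)$. The proof below shows that nonnegative rewards cost $\Omega(T^{2/3})$, even when they are deterministic and constant over time.

We prove the lower bound here. The remaining proofs are in Appendix B.

**Proof of the lower bound in Theorem 9.** Suppose that a learner has $\mathcal R(T)\le LR$ for all kernels in $\mathcal L$, all $L$ and all $L$-bounded adversaries, where $R<m^2/16$. Let $c$ be the loss that equals $-1$ at $(s_1,\mathrm{skip})$ and $0$ elsewhere. Run the learner with $\ell_t=c$.

**The learner makes few attempts.** Call an episode that reaches level $1$ an *attempt*. The regret equals the expected number of times the learner plays *enter*. So for every $\sigma$, the expected number of attempts is at most $R/m<m/16$. By Markov's inequality, there are more than $m/2$ attempts with probability at most $1/8$.

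**Few attempts do not open the lock.** Draw the keys independently and uniformly. At any moment, given the history and the current policy, the keys of unvisited states remain independent and uniform.

Before each of the first $\lfloor m/2\rfloor$ attempts, at most half of each level has been visited. On reaching a level, the learner therefore lands in a new state with conditional probability at least $1/2$. It then misses the key with probability $1/2$. So each such attempt reaches the goal with probability at most $(3/4)^d\le1/(4m)$.

By a union bound, the goal is ever reached with probability at most $1/8+1/8=1/4$. Fix a $\sigma$ for which this bound holds.

**The goal may hide a reward.** Let $c'$ equal $c$, except that both actions at the goal have loss $-L$, where $L=4m$. Run the learner with $\ell_t=c'$, and let $\kappa$ be the first episode that reaches the goal. The runs under $c$ and $c'$ agree until the goal is reached, so $\mathbb P(\kappa\le T)\le1/4$.

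Let $g_t\le1/m$ be the probability that $\pi_t$ reaches the goal. Then $\mathbb E\sum_{t\le\kappa\wedge T}g_t=\mathbb P(\kappa\le T)$. Comparing with the policy that enters and plays every key gives
$$\begin{aligned}
R&\ge-\frac TL+\mathbb E\sum_{t\le T}\Big(\frac1m-g_t\Big)\ge-\frac T{4m}+\mathbb E\sum_{t\le\kappa\wedge T}\Big(\frac1m-g_t\Big)\\
&\ge-\frac T{4m}+\frac{3T}{4m}-\frac14\ge\frac{m^2}4 .
\end{aligned}$$
This contradicts $R<m^2/16$. Hence $F(\mathcal L,T)\ge m^2/16\ge T^{2/3}/64$. ∎

## 5 Conclusion

The constant price of scale-freeness in bandits does not extend to MDPs. For a known kernel, the additional regret is governed by the covering cost. For an unknown kernel, learning a cover can be polynomially more expensive than using it. In both cases, a general conversion of bounded-loss algorithms into scale-free ones must lose a factor $\tilde\Omega(\sqrt S)$ on some class.

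These statements compare the two regrets on the same class. They do not show that the $S^{3/2}$ bound of Chen and Zhang is optimal in the worst case over all kernels. Our upper bounds hold in expectation against a fixed comparator, and we make no claim of computational efficiency. A constant-factor characterization for classes of unknown kernels remains open.

## Appendix A. Omitted details for Section 3

Since $f(z)=z/(1+\sqrt{1+z})$, for $z\ge0$ we have
$$f(z)\le\frac z{\sqrt{1+z}}\le2f(z).\tag{4}$$

### A.1 Proof of the upper bound in Theorem 5

We use follow-the-regularized-leader over occupancy measures, with a shifted Tsallis regularizer (compare Jin and Luo, 2020) and implicit exploration (Kocák et al., 2014). For use in Appendix B, we allow losses to be under-reported.

Let $\psi(q)=-\sum_xf(Tq(x))$. In episode $t$, let $q_t$ minimize $G_t(q)=\psi(q)+\sum_{i<t}\langle q,\hat\ell_i\rangle$ over the occupancy measures of $P$. Play a mixture with occupancy $q_t$, receive values $y_t(x)$ for $x\in\tau_t$, and set
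$$\hat\ell_t(x)=\frac{y_t(x)\mathbf 1\{x\in\tau_t\}}{q_t(x)+1/T}.$$

**Lemma 12.** Suppose that $\ell_t\in[0,1]^X$ and $0\le y_t(x)\le\ell_t(x)$, where $y_t$ may depend on $\tau_t$. Then for every $\pi$,
$$\mathbb E\sum_t\sum_{x\in\tau_t}y_t(x)-\mathbb E\sum_t\langle q^\pi,\ell_t\rangle\le7\Phi.$$

**Proof.** Let $D_\psi$ be the Bregman divergence of $\psi$. Optimality of $q_t$ gives
$$G_{t+1}(q_{t+1})\ge G_t(q_t)+D_\psi(q_{t+1},q_t)+\langle q_{t+1},\hat\ell_t\rangle.$$
Sum over $t$, and use $G_{T+1}(q_{T+1})\le G_{T+1}(q^\pi)$ and $-\Phi\le\psi\le0$. We obtain
$$\sum_t\langle q_t-q^\pi,\hat\ell_t\rangle\le\Phi+\sum_t\Big[\langle q_t-q_{t+1},\hat\ell_t\rangle-D_\psi(q_{t+1},q_t)\Big].$$

The bracket is a sum over coordinates. Fix $x$ and write $z=Tq_t(x)$. If $q_{t+1}(x)\ge q_t(x)$, this coordinate contributes at most zero. Otherwise, the second derivative of $\psi$ in this coordinate is at least $\frac14T^2(1+z)^{-3/2}$ between the two points. In both cases the contribution is at most $2\hat\ell_t(x)^2(1+z)^{3/2}/T^2$.

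The conditional expectation of this bound is at most $2z/(T\sqrt{1+z})\le4f(z)/T$, by (4). So the brackets total at most $4\Phi$ in expectation.

Next,
$$\sum_{x\in\tau_t}y_t(x)-\langle q_t,\hat\ell_t\rangle=\sum_{x\in\tau_t}\frac{y_t(x)}{1+Tq_t(x)},$$
which has conditional expectation at most $2\Phi/T$ by (4). Finally, the conditional expectation of $\hat\ell_t$ is at most $\ell_t$. Adding these bounds proves the lemma. ∎

Apply the lemma to the losses $(1+\ell_t)/2$, reported truthfully. This gives $B\le14\Phi$.

### A.2 Proof of the lower bound in Theorem 5

The adversary switches off the signal at a pair before the learner can identify it. Such adversaries appear in Marinov and Zimmert (2021) and Bacchiocchi et al. (2026). Here the switching times are chosen from the optimality conditions of a concave program.

Choose a layer $h$ and a mixture $\mu$ that maximize $\sum_xf(Tq^\mu(x))$. Here and below, $x$ ranges over the pairs of layer $h$. The maximum is at least $\Phi/H$. By concavity, we may assume that $\mu$ chooses actions uniformly in layer $h$.

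Put
$$z_x=Tq^\mu(x),\qquad w_x=(1+z_x)^{-1/2},\qquad W=\sum_xw_xz_x.$$
The numbers $z_x$ and $w_x$ depend only on the state of $x$, and (4) gives $W\ge\Phi/H$. First-order optimality of $\mu$ gives $\sum_xw_xTq^\pi(x)\le W$ for every $\pi$. So if $n_x$ is the learner's total number of visits to $x$, then
$$\sum_xw_x\,\mathbb En_x\le W.\tag{5}$$

**The adversary.** Let $\Delta_x=w_x/80$ and $N_x=\lceil8(1+z_x)\rceil\le9(1+z_x)$. Draw independent uniform signs $\xi_x$. Given these, draw independent signs $Y_{x,1},Y_{x,2},\dots$ with mean $\xi_x\Delta_x$.

If $x$ has been visited $k<N_x$ times before episode $t$, call it *active* and set $\ell_t(x)=-Y_{x,k+1}$. All other losses are zero. Each value of $\xi$ defines a $1$-bounded adversary, and we bound the regret averaged over $\xi$. We call the negative of a loss a gain.

**The comparator's gain.** The comparator follows $\mu$ until layer $h$. At state $s$ it draws a uniform ordered pair of distinct actions. It plays the one with the larger sign $\xi$, breaking ties in favor of the first.

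For fixed $\xi$ this is a fixed mixture, so it is a valid comparator. It plays each action with probability at most $2/A_s$, so its occupancy at $x$ is at most $2z_x/T$. Averaged over $\xi$, the sign of its action has mean $1/2$.

Let $T_x$ be the number of episodes in which $x$ is active. Given $\xi$ and the learner's history, an active pair has mean gain $\xi_x\Delta_x$. Moreover, $\xi_xT_x\ge T\xi_x-T\mathbf 1\{n_x\ge N_x\}$. By Markov's inequality and (5), the comparator's expected gain is at least
$$\frac12\sum_x\Delta_xz_x-\sum_x2\Delta_xz_x\frac{\mathbb En_x}{N_x}\ge\frac W{160}-\frac W{320}=\frac W{320}.$$

**The learner's gain.** Fix $x$, and let $\bar\xi_k=\mathbb E[\xi_x\mid Y_{x,1},\dots,Y_{x,k}]$. By Bayes' rule,
$$\bar\xi_{k+1}=\frac{\bar\xi_k+\Delta_xY_{x,k+1}}{1+\Delta_xY_{x,k+1}\bar\xi_k}.$$
This martingale starts at zero. Its increments have conditional variance $\Delta_x^2(1-\bar\xi_k^2)^2/(1-\Delta_x^2\bar\xi_k^2)\le\Delta_x^2$. Hence $\mathbb E\bar\xi_k^2\le k\Delta_x^2$.

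The event $\{n_x>k\}$ is determined by $Y_{x,1},\dots,Y_{x,k}$ and by randomness independent of $(\xi_x,Y_{x,1},Y_{x,2},\dots)$. In particular, $\{n_x>0\}$ is independent of every $\bar\xi_k$. Using $u\le\frac1{16}+4u^2$, the learner's expected gain at $x$ is
$$\begin{aligned}
\Delta_x\sum_{k<N_x}\mathbb E\big[\bar\xi_k\mathbf 1\{n_x>k\}\big]&\le\Delta_x\Big(\frac{\mathbb En_x}{16}+2N_x^2\Delta_x^2\,\mathbb P(n_x>0)\Big)\\
&\le\Delta_x\Big(\frac{\mathbb En_x}{16}+\frac{\mathbb En_x+z_x}{32}\Big).
\end{aligned}$$
The last step uses $2N_x^2\Delta_x^2\le(1+z_x)/32$ and $\mathbb P(n_x>0)\le\min\{1,\mathbb En_x\}$.

By (5), the sum over $x$ is at most $W/640$. The average regret is therefore at least $W/640\ge\Phi/(640H)$. ∎

### A.3 Proof of Lemma 6

(a) Let $r=\max\{\sqrt{2HGT},\eta T\}$. Since $\Gamma\le HT$, we may assume $r<HT$. Given $\nu$, put $\mu=(1-\lambda)\nu+\lambda\rho$ with $\lambda=r/(2HT)$. Then $\|q^\mu-q^\nu\|_1\le r/T$. Since $r\lambda\ge G$ and $r/T\ge\eta$, the mixture $\mu$ is an $r$-cover.

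(b) Let $\nu$ always skip, and let $\mu$ be a $\Gamma$-cover with $\|q^\mu-q^\nu\|_1\le\Gamma/T$. Then $1-q^\mu(s_1,\mathrm{skip})\le\Gamma/T$, so some $k$ has $q^\mu(x_k)\le\epsilon\Gamma/(KT)$. The cover property for $\{x_k\}$ gives
$$1\le\frac{\Gamma^2}{KT}+\frac\Gamma{\epsilon T}.$$
This fails if $\Gamma<\frac12\min\{\sqrt{KT},\epsilon T\}$. ∎

### A.4 Proof of Corollary 7

Layers $2,\dots,H$ contain a chain of sinks and a complete $A$-ary tree with deterministic transitions. At $s_1$, action *skip* leads to the first sink. Every other action leads to the root of the tree with probability $\epsilon=A^{2-H}$, and to the first sink otherwise. Then $S=H+\sum_{i=0}^{H-2}A^i$ lies between $A^{H-2}$ and $4A^{H-2}$.

By (3), the state $s_1$ and the sinks contribute at most $H\sqrt{AT}$ to $\Phi$. The tree contributes at most $\sum_{h=2}^H\sqrt{\epsilon A^{h-1}T}\le4\sqrt{AT}$. Theorem 5 gives the bound on $B$.

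The $K=A^{H-1}\ge SA/4$ pairs at the leaves satisfy Lemma 6(b). For $T\ge S^3A$ we have $\epsilon T\ge\sqrt{KT}$. Hence $F\ge\Gamma/8\ge\sqrt{SAT}/32$.

For the converse, choose for each pair $x$ a policy attaining $v(\{x\})$, and let $\rho$ be the uniform mixture of these $SA$ policies. The policy chosen for $x\in U$ meets $U$ with probability at least $v(\{x\})$. Thus
$$SA\cdot p^\rho(U)\ge\sum_{x\in U}v(\{x\})\ge v(U).$$
By Lemma 6(a) and $H\le S$,
$$\Gamma\le\min\{HT,\sqrt{2HSAT}\}\le\sqrt{2HS}\,\min\{T,\sqrt{AT}\}.$$
Losses supported on $s_1$ form an $A$-armed bandit, whose minimax regret is $\Omega(\min\{T,\sqrt{AT}\})$ (Auer et al., 2002). So $\Gamma=O(\sqrt{HS})\cdot B$, and Theorem 2 completes the proof. ∎

### A.5 Proof of Corollary 8

Let $\gamma=\alpha/(1-\alpha)\ge1$. State $s_1$ has two actions. Action *skip* leads to a sink with two actions. The other leads to state $u_j$ with probability $2^{-j}$, for $j\ge1$. State $u_j$ has $K_j=\lceil2^{\gamma j}\rceil$ actions.

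Fix $T$, and let $P_J$ be the finite MDP in which all $u_j$ with $j>J$ are replaced by one two-action state. Any learner visits this tail with probability at most $T2^{-J}$. A learner or adversary for either MDP can be used on the other until the first such visit, with zero losses on the tail. This changes the regret by $O(LT^22^{-J})$. Hence $B(P_J,T)$ and $F(P_J,T)$ converge to the values for the countable MDP. It suffices to prove the bounds uniformly for all large $J$.

By Theorem 5 and the concavity of $f$,
$$B=\Theta\Big(\sqrt T+\sum_{j\le J}\min\big\{\sqrt{2^{(\gamma-1)j}T},\ 2^{-j}T\big\}\Big).$$
The two terms in the minimum cross at $2^{(\gamma+1)j}=T$. The sum is $\Theta(T^{\gamma/(\gamma+1)})=\Theta(T^\alpha)$ for $\gamma>1$, and $\Theta(\sqrt T\log T)$ for $\gamma=1$.

For any $j\le J$, the pairs at $u_j$ satisfy Lemma 6(b) with $K=K_j$ and $\epsilon=2^{-j}$. For the opposite bound, let $\rho$ be the uniformly random policy. Every pair $x$ at $s_1$, at the sink, or at $u_1,\dots,u_j$ has $v(\{x\})\le2K_jq^\rho(x)$. The other pairs have total occupancy at most $2^{-j}$ under every policy. So Lemma 6(a) applies with $G=4K_j$ and $\eta=2^{-j}$.

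Choosing $j$ with $2^{(\gamma+2)j}=\Theta(T)$ gives
$$\Gamma=\Theta\big(T^{(\gamma+1)/(\gamma+2)}\big)=\Theta\big(T^{1/(2-\alpha)}\big).$$
This dominates $B$, and Theorem 2 gives the claim. ∎

## Appendix B. Omitted details for Section 4

### B.1 Proof of Theorem 9, parts 1 and 2

At each lock state, rename the key *pass* and the other action *fail*. Under this renaming, every kernel in $\mathcal L$ becomes the same kernel $P_0$.

There are $H+1$ states outside the lock. Each of the $d$ levels has $2m$ pairs of total occupancy at most $1/m$. By (3),
$$\Phi(P_0,n)\le(H+1+d)\sqrt{2n}\le3H\sqrt n.\tag{6}$$

**Part 1.** Rescale the losses to $[0,1]$ and run the algorithm of Lemma 12 on $P_0$ with horizon $n$. One visit to a lock state reveals its key. When the algorithm draws a policy $\tilde\pi_t$ for $P_0$, the learner follows it everywhere except at unvisited lock states, where it plays action $0$.

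If the episode meets no new lock state, the learner reports the renamed trajectory with its true losses. Otherwise, it reports the true trajectory and losses up to its arrival at the first new lock state. From that state on, it simulates $\tilde\pi_t$ in $P_0$ and reports zero losses.

Given the past and $\ell_t$, the reported trajectory has the law of $\tilde\pi_t$ under $P_0$. Each reported loss lies between zero and the true loss of the renamed pair. So Lemma 12 applies.

The true loss of an episode exceeds the reported loss only if a new lock state is met, and then by at most $H$. The expected number of such episodes is at most $\min\{md,n/m\}\le\sqrt{dn}$. Undoing the rescaling and using (6),
$$B(\mathcal L,n)\le42H\sqrt n+2H\sqrt{dn}=O(H^{3/2}\sqrt n).$$

**Part 2.** Consider the following $d+2=H$ behaviors:

- skip;
- enter, pass levels $1,\dots,i-1$ and fail at level $i$, for $i=1,\dots,d$;
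- enter and pass every level.

Combine each with a choice of one action to be used at all sinks and at the goal. This gives $2H$ policies, and for every pair $x$ one of them attains $v(\{x\})$. Their uniform mixture $\rho$ satisfies
$$v(U)\le\sum_{x\in U}v(\{x\})\le2Hq^\rho(U)\le2H^2p^\rho(U).$$
Lemma 6(a) gives $\Gamma(P,n)\le2H^{3/2}\sqrt n$. Theorem 5 and (6) give $B(P,n)\le42H\sqrt n$. Theorem 2 completes the proof. ∎

### B.2 Proof of Theorem 10

We use a bounded-loss learner as the probing rule. Let $\mathcal A'$ have $n$-episode regret at most $b'$ on $\mathcal P$ against $1$-bounded adversaries. Take $\beta=n/T$ in Algorithm 1, and let $\rho_t$ be the proposal of $\mathcal A'$.

After each probe, report to $\mathcal A'$ the true policy and trajectory, with all losses equal to zero. Replace $\mathcal A'$ by a new copy after every $n$ probes. The expected number of copies is at most $1+\beta T/n=2$.

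Fix $z$ and consider the auxiliary losses
$$\tilde\ell_t=-\mathbf 1\{t\le\kappa_z\}\,\mathbf 1_{U_{t,z}}.$$
Each $\tilde\ell_t$ is determined before the policy of episode $t$ is drawn. For $t<\kappa_z$, it vanishes on $\tau_t$. So up to and including episode $\kappa_z$, the copies of $\mathcal A'$ make the same proposals as if they were receiving $\tilde\ell_t$. After that episode, $\tilde\ell_t=0$.

We may therefore apply the guarantee of each copy to these losses, conditionally on the history at its start. This gives
$$2b'\ge\mathbb E\sum_{\text{probes }t}\langle q^{\rho_t}-q^\pi,\tilde\ell_t\rangle=\beta D_z-\mathbb E\sum_{\text{probes }t\le\kappa_z}|\tau_t\cap U_{t,z}|\ge\beta D_z-H.$$
The last step holds because only episode $\kappa_z$ can contribute to the sum. Thus $D_z\le(T/n)(2b'+H)$.

Also $\beta\sum_t\|q^{\rho_t}-q^{\nu_t}\|_1\le2Hn$. Lemma 4, with $b\downarrow B(\mathcal P,T)$ and $b'\downarrow B(\mathcal P,n)$, proves the first claim.

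For the second claim, (1) at horizon one gives $H\le2c_0$. The case $T=1$ follows from $F\le2H$. For $T\ge2$, take $n=\max\{1,\lfloor T^{1/(2-\alpha)}/2\rfloor\}$ and use $\alpha\le1/(2-\alpha)$. ∎
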